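# CONVEX INTEGRALS OF MEASURES WITH SUMMABLE DIVERGENCE

Claude

*Autonomous unpublished manuscript*

A finite vector measure on a bounded convex region of $R^n$ whose divergence is summable can be replaced by a summable vector field with the same divergence, without increasing any convex integral functional whose integrand is nonnegative, lower semicontinuous and independent of position. One field serves for all these integrands at once. They may take the value $+\infty$, and no growth, symmetry or ellipticity is required of them. The flux through the boundary can be preserved as well, if it is zero, or if it is summable and the boundary is smooth with positive curvatures. The consequences include existence in $L^1$ under divergence constraints for integrands that are only linearly coercive. They also include summable Euler–Lagrange multipliers for bounded minimizers of scalar convex problems with zero boundary values, a summable load, and an integrand finite near the origin. Among bounded connected regular open sets, only the convex ones have the replacement property.

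Let $\Omega$ be a bounded open convex subset of $R^n$, $n\ge2$. Let $\mathscr C$ be the class of lower semicontinuous convex functions from $R^n$ to $R\cup\{+\infty\}$ other than the constant $+\infty$. Each $g\in\mathscr C$ defines a functional

$$I_g(\sigma)=\int_\Omega g(\sigma(x))\,dx \tag{1.1}$$

on the space $L^1_n(\Omega)$ of summable vector fields. By a theorem of Rockafellar [20, Corollary 2B], its level sets are weakly compact when $g$ grows faster than linearly. Without such growth, minimizing sequences may concentrate. One then passes to the space $M_n(\bar\Omega)$ of finite $R^n$-valued Borel measures and to the functional

$$G_g(\mu)=\int_\Omega g\Big(\frac{d\mu}{dx}\Big)dx+\int_{\bar\Omega} g^\infty\Big(\frac{d\mu_s}{d|\mu_s|}\Big)d|\mu_s| , \tag{1.2}$$

where $\mu_s$ is the singular part of $\mu$ and $g^\infty$ is the recession function of $g$. If the conjugate $f=g^*$ is finite on some nonempty open set, $G_g$ is the conjugate of $I_f$ on the continuous fields [20, Theorem 5]; see [6, 19] for later developments. The same loss of compactness appears in multiplier rules. Once $f$ takes the value $+\infty$, subgradients of $I_f$ may have a singular component [20, Corollaries 1B and 5A].

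These results describe the singular component, but they do not decide whether a given problem needs it. We take up this question for the constraint

$$-\operatorname{div}\sigma=\rho ,\qquad \rho\in L^1(\Omega), \tag{1.3}$$

which is dual to the basic scalar problem of the calculus of variations, the minimization of

$$\int_\Omega\big[f(\nabla u)-\rho u\big]\,dx . \tag{1.4}$$

Theorem 1 says that the singular component is never needed, in a strong sense. For every measure $\mu$ satisfying (1.3) there is a *single* summable field $\sigma$ satisfying (1.3) such that

$$I_g(\sigma)\le G_g(\mu)\quad\text{for every } g\in\mathscr C \text{ which is bounded below.} \tag{1.5}$$

For example, let $g$ be the indicator of a closed convex set $Q$. Weak\* limits of $Q$-valued fields may have singular parts directed along the recession cone of $Q$ (compare [20, Corollary 5B]). By (1.5), these limits produce no summable divergence that is not already produced by a summable $Q$-valued field. Mollification does not give this, because it changes the divergence, and the smallest correction may destroy the constraint.

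The earlier results of this kind known to us concern integrands of special form, one at a time. For $g(\xi)=|\xi|$, the existence of a summable minimizer under (1.3) amounts to the absolute continuity of the transport density [3, 13, 21]. Dweik and Santambrogio [12] treated sources on the boundary and applied this to the planar least gradient problem. Brezis [7] found a function multiplier for elastoplastic torsion under a constant load. For $f(\xi)=-(1-|\xi|^2)^{1/2}$, the question is whether the minimizer of the Born–Infeld energy solves its equation. Bartnik and Simon [4] settled this for bounded $\rho$, and conditions on unbounded $\rho$ are given in [8] and [9]. For their particular integrands, several of these papers allow more general regions or data than we do.

Summable solutions of systems with linear growth are obtained in [5] under ellipticity and structure conditions. Łasica and Rybka [18] admit any convex integrand of linear growth on a convex region, in a different problem with a quadratic fidelity term. Euler–Lagrange equations without upper growth conditions are derived in [10] for finite integrands. The preprint [16] studies essentially smooth, extended-real-valued integrands without a load.

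The proof has two parts. In § 2 the infinitely many inequalities (1.5) are reduced to a statement about fields $\nabla f_k(\nabla u_k)$, where nothing is known about the convex functions $f_k$ uniformly in $k$. In § 3 we show that whatever concentrates in such a sequence is divergence-free, and so may be thrown away. This rests on an $L^2$ estimate whose constant does not depend on the integrand.

Several ingredients are adapted from elsewhere. The estimate uses a weighted Bochner identity, in the manner of Hörmander [15]; a related identity was applied to transport densities in [11]. The truncation in Lemma 1 is a nonlinear form of partial balayage [14], and it plays the part that Lipschitz truncation plays in [1].

Existence, conjugacy and subgradient theorems are deduced in § 4. In § 5 we show that convexity of $\Omega$ is necessary, and that the theorem extends neither to systems nor to integrands depending on position.

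## 2. The replacement theorem

Let $dS$ be surface measure on $\partial\Omega$ and $\nu$ the outer unit normal. Given $\rho\in L^1(\Omega)$ and $\beta\in L^1(\partial\Omega)$, consider the condition

$$\int_{\bar\Omega}\nabla\varphi\cdot d\mu=\int_\Omega\rho\varphi\,dx+\int_{\partial\Omega}\beta\varphi\,dS\quad\text{for every test function }\varphi . \tag{2.1}$$

We treat three cases together.

- **(A)** *No flux through the boundary.* Here $\beta=0$, and the test functions are those of $C^\infty(R^n)$.
- **(B)** *Prescribed flux.* Here $\partial\Omega$ is of class $C^\infty$ with positive principal curvatures, and the test functions are those of $C^\infty(R^n)$.
- **(C)** *Free flux.* The test functions are those of $C_c^\infty(\Omega)$, so that (2.1) is (1.3).

In cases (A) and (C), $\Omega$ is any bounded open convex set. A field $\sigma\in L^1_n(\Omega)$ is identified with the measure $\sigma\,dx$.

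**THEOREM 1.** *Let $\mu\in M_n(\bar\Omega)$ satisfy (2.1) in one of the three cases. Then there is a field $\sigma\in L^1_n(\Omega)$ which satisfies (2.1) with the same data and for which*

$$I_g(\sigma)\le G_g(\mu). \tag{2.2}$$

*In cases (A) and (B), this inequality holds for every $g\in\mathscr C$. In case (C), it holds for every $g\in\mathscr C$ which is bounded below.*

The proof depends on a second theorem, for which we need some terminology. Assume $0\in\Omega$, and write $B_r$ for the ball of radius $r$ about $0$. Let $U$ be an open convex set with $C^\infty$ boundary such that $B_r\subset U\subset B_R$; in case (B) we always take $U=\Omega$. Attach to $U$ a space $V$ and a measure $m$ on $\bar U$:

$$\text{(A)}\ \ V=H^1(U),\ m=dx;\qquad \text{(B)}\ \ V=H^1(U),\ m=dx+dS;\qquad \text{(C)}\ \ V=H^1_0(U),\ m=dx .$$

A field $\sigma\in L^2_n(U)$ has the *source* $\rho\in L^2(m)$ if

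$$\int_U\sigma\cdot\nabla\varphi\,dx=\int\rho\varphi\,dm\qquad\text{for all }\varphi\in V . \tag{2.3}$$

Call a function $f\in C^\infty(R^n)$ *regular* if the eigenvalues of $D^2f$ stay in a compact subset of $(0,\infty)$. The conjugate of a regular function is regular. A *stress* on $U$ is a field $\nabla f(\nabla u)$, where $f$ is regular and $u\in V$.

**THEOREM 2.** *Let $U_k$ be sets as above, with $r$ and $R$ fixed; in case (C), assume that they increase to $\Omega$. Let $\sigma_k$ be a stress on $U_k$ with source $\rho_k$. Assume that $\sup_k\int_{U_k}|\sigma_k|\,dx<\infty$ and that*

$$\omega(\lambda)=\sup_k\int\big(|\rho_k|-\lambda/2\big)_+\,dm\longrightarrow0\qquad\text{as }\lambda\to\infty . \tag{2.4}$$

*Let $S_k\subset U_k$ be measurable sets such that $|S_k|\to0$ and the fields $\sigma_k1_{U_k\setminus S_k}$ are uniformly integrable. Then*

$$\int_{S_k}\sigma_k\cdot\nabla\varphi\,dx\longrightarrow0\qquad\text{for every test function }\varphi . \tag{2.5}$$

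The regular functions defining the $\sigma_k$ may vary with $k$ in any way. Theorem 2 is proved in § 3.

*Proof of Theorem 1.* Form the maximum of $0$ and finitely many affine functions with rational coefficients, and mollify it at one of the radii $1,1/2,1/3,\dots$. Let $g_1,g_2,\dots$ enumerate all the functions so obtained, with $g_1(\xi)\ge|\xi|$. Each $g_i$ is smooth, convex, nonnegative and Lipschitz, and has a bounded Hessian.

*Step 1: comparison fields.* We construct sets $U_k$ as in Theorem 2, with $|U_k\triangle\Omega|\to0$, and fields $\theta_k\in L^2_n(U_k)$ with sources $\rho_k$, having three properties. Condition (2.4) holds. For each test function $\varphi$, the integrals $\int\rho_k\varphi\,dm$ converge to the right side of (2.1). Finally,

$$\limsup_{k\to\infty}\int_{U_k}g_i(\theta_k)\,dx\le G_{g_i}(\mu)\qquad\text{for every } i . \tag{2.6}$$

Extend $\mu$ and $\rho$ by zero. Let $g_i(\mu)$ denote the nonnegative measure $g_i(d\mu/dx)\,dx+g_i^\infty(d\mu_s/d|\mu_s|)\,|\mu_s|$ on $R^n$; its mass on $\bar\Omega$ is $G_{g_i}(\mu)$. Let $\eta_\varepsilon$ be a mollifier supported in $B_\varepsilon$. Jensen's inequality and the relation $g(\xi+\xi')\le g(\xi)+g^\infty(\xi')$ give

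$$g_i(\eta_\varepsilon*\mu)\le\eta_\varepsilon*g_i(\mu). \tag{2.7}$$

In case (A), take smooth convex neighborhoods $U_k$ of $\bar\Omega$ decreasing to $\bar\Omega$, and $\varepsilon_k\to0$ with $\bar\Omega+\bar B_{\varepsilon_k}\subset U_k$. In case (C), take smooth convex sets $U_k$ increasing to $\Omega$, and $\varepsilon_k\to0$ with $\bar U_k+\bar B_{\varepsilon_k}\subset\Omega$. In both cases, $\theta_k=\eta_{\varepsilon_k}*\mu$ has the source $\rho_k=\eta_{\varepsilon_k}*\rho$ on $U_k$. The three properties follow from (2.7) and the convergence of $\rho_k$ to $\rho$ in $L^1(R^n)$.

In case (B), the pair $(\rho,\beta)$ is an element of $L^1(m)$ with integral zero. Approximate it in $L^1(m)$ by functions $\rho_k\in L^2(m)$ with integral zero. Next let $t_k\uparrow1$, and mollify the contracted measure $S\mapsto t_k^n\mu(S/t_k)$ at a radius so small that the result $\mu_k$ has compact support in $\Omega$. Then $\mu_k\to\mu$ weak\*, and the functions $\operatorname{div}\mu_k$ are bounded in $L^1$. By (2.7), applied to the contracted measures, the $\mu_k$ satisfy (2.6). It remains to correct their sources.

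The functionals

$$\ell_k(\varphi)=\int\rho_k\varphi\,dm+\int_\Omega\varphi\operatorname{div}\mu_k\,dx$$

are uniformly bounded measures on $\bar\Omega$. They vanish on constants and tend to zero on smooth functions. By the Arzelà–Ascoli theorem,

$$d_k=\sup\{\ell_k(\varphi)\mid \|\nabla\varphi\|_\infty\le1\}\longrightarrow0 .$$

Since $\ell_k$ is continuous on $V$, the fields $\zeta\in L^2_n(\Omega)$ with $\int\zeta\cdot\nabla\varphi\,dx=\ell_k(\varphi)$ for all $\varphi\in V$ form a nonempty affine set, parallel to the orthogonal complement of the closed subspace $\nabla V$. The bounded fields annihilating this complement are exactly the gradients of Lipschitz functions. By the Hahn–Banach theorem, the $L^1$ distance of the affine set from $0$ is therefore $d_k$. Choose $\zeta_k$ in it with $\|\zeta_k\|_1\to0$. Then $\theta_k=\mu_k+\zeta_k$ has the source $\rho_k$, and it satisfies (2.6) because each $g_i$ is Lipschitz.

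*Step 2: replacement by stresses.* Choose $\delta_k>0$ with $\delta_k\int_{U_k}|\theta_k|^2\le k^{-2}$. Among the fields in $L^2_n(U_k)$ with source $\rho_k$, let $\sigma_k$ minimize the continuous, coercive, convex functional

$$\delta_k\int_{U_k}|\sigma|^2dx+\sum_{i\le k}e_i(\sigma)^2,\qquad e_i(\sigma)=\Big(\int_{U_k}\big[g_i(\sigma)-g_i(\theta_k)\big]dx\Big)_+ .$$

Comparison with $\theta_k$ gives $e_i(\sigma_k)\le1/k$ for $i\le k$. Hence the $\sigma_k$ satisfy (2.6), and in particular they are bounded in $L^1$. The function

$$h_k(\xi)=\delta_k|\xi|^2+2\sum_{i\le k}e_i(\sigma_k)\,g_i(\xi)$$

is regular. The vanishing of the first variation says that $\nabla h_k(\sigma_k)$ is orthogonal to every field with source zero. Thus $\nabla h_k(\sigma_k)=\nabla u_k$ for some $u_k\in V$, and $\sigma_k=\nabla h_k^*(\nabla u_k)$ is a stress.

*Step 3: passage to the limit.* We use the subsequence splitting lemma [2, § 5.2]: a bounded sequence in $L^1$ of a finite measure has a subsequence which becomes uniformly integrable when its terms are set equal to zero on suitable sets of measure tending to zero. Together with the Dunford–Pettis theorem, this lets us assume that there are sets $S_k\subset U_k$ with $|S_k|\to0$ and

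$$\tilde\sigma_k=\sigma_k1_{U_k\setminus S_k}\longrightarrow\sigma\qquad\text{weakly in }L^1_n(B_R).$$

The limit vanishes almost everywhere outside $\Omega$. By Theorem 2,

$$\int_\Omega\sigma\cdot\nabla\varphi\,dx=\lim_k\int_{U_k}\sigma_k\cdot\nabla\varphi\,dx=\lim_k\int\rho_k\varphi\,dm$$

for every test function, so $\sigma$ satisfies (2.1). Since $g_i\ge0$ and $I_{g_i}$ is weakly lower semicontinuous,

$$I_{g_i}(\sigma)\le\liminf_k\Big[\int_{U_k}g_i(\sigma_k)\,dx+g_i(0)\big(|S_k|+|\Omega\setminus U_k|\big)\Big]\le G_{g_i}(\mu).$$

On Lipschitz convex functions $g$, both sides of (2.2) are continuous for the norm $\sup|g(\xi)|/(1+|\xi|)$. Hence (2.2) holds for the maximum of $0$ and any finite family of affine functions. Every nonnegative $g\in\mathscr C$ is the limit of an increasing sequence of such maxima, and $G_g(\mu)$ is monotone in $g$. Monotone convergence now gives (2.2) for nonnegative $g$, and so for all $g\in\mathscr C$ which are bounded below.

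In cases (A) and (B), linear test functions show that $\int_\Omega\sigma\,dx=\mu(\bar\Omega)$. Thus (2.2) is an equality for affine $g$. Subtracting an affine minorant, we obtain (2.2) for every $g\in\mathscr C$. ∎

## 3. Concentration in sequences of stresses

Fix one of the three cases, a set $U$, and a regular function $f$. Norms of sources are taken with respect to $m$.

The following test function will be used twice. Let $u,v\in H^1(U)$ and $z=u-v$, and let $\varphi\in C^\infty(\bar U)$ satisfy $|\varphi|\le1$. For $\delta>0$ put

$$z_\delta=\max\{-1,\min\{1,z/\delta\}\},\qquad \psi_\delta=z_\delta+(1-|z_\delta|)\varphi .$$

Then $|\psi_\delta|\le1$. As $\delta\to0$, $\psi_\delta$ tends to $\operatorname{sgn}z$ where $z\ne0$, and it equals $\varphi$ where $z=0$. Moreover,

$$\nabla\psi_\delta=(1-\varphi\operatorname{sgn}z)\nabla z_\delta+(1-|z_\delta|)\nabla\varphi .$$

Since $\nabla f$ is monotone, and $\nabla u=\nabla v$ almost everywhere on $\{z=0\}$, it follows that

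$$\liminf_{\delta\to0}\int_U\big[\nabla f(\nabla u)-\nabla f(\nabla v)\big]\cdot\nabla\psi_\delta\,dx\ge0 . \tag{3.1}$$

**LEMMA 1.** *Let $\sigma=\nabla f(\nabla u)$, $u\in V$, have the source $\rho$. Let $\lambda>0$ and $\omega=\int(|\rho|-\lambda/2)_+dm$. Then there are a stress $\tau=\nabla f(\nabla v)$ with source $\rho'$ and a measurable set $E$ such that $\tau=\sigma$ almost everywhere in $U\setminus E$ and*

$$\|\rho'\|_\infty\le\lambda,\qquad\|\rho'\|_1\le\|\rho\|_1,\qquad\lambda\,m(E)\le2\omega,\qquad\|\rho-\rho'\|_1\le4\omega . \tag{3.2}$$

*Proof.* Let $v$ minimize over $V$ the coercive convex functional

$$\int_Uf(\nabla v)\,dx+\lambda\int|u-v|\,dm .$$

Put $z=u-v$ and $E=\{z\ne0\}\subset\bar U$, using traces on the boundary. Both terms of the functional are continuous on $V$. The optimality condition therefore says that $\tau=\nabla f(\nabla v)$ has a source $\rho'$ with $|\rho'|\le\lambda$ and $\rho'=\lambda\operatorname{sgn}z$ on $E$. Also $\tau=\sigma$ almost everywhere outside $E$.

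Take $\varphi$ as above, with compact support in $U$ in case (C), so that $\psi_\delta\in V$. By (2.3) and (3.1),

$$\int_E(\rho\operatorname{sgn}z-\lambda)\,dm+\int_{\bar U\setminus E}(\rho-\rho')\varphi\,dm\ge0 .$$

Taking the infimum over $\varphi$, we get

$$\int_{\bar U\setminus E}|\rho-\rho'|\,dm+\lambda\,m(E)\le\int_E|\rho|\,dm . \tag{3.3}$$

This implies $\|\rho'\|_1\le\|\rho\|_1$ and $\|\rho-\rho'\|_1\le2\int_E|\rho|\,dm$. It also gives

$$\int_E|\rho|\,dm\le\omega+\frac\lambda2m(E)\le\omega+\frac12\int_E|\rho|\,dm .$$

Hence $\int_E|\rho|\,dm\le2\omega$, and (3.2) follows. ∎

Let $\gamma$ be the gauge of $U$, and put $a=1-\gamma^2$. This function is concave, has a Lipschitz gradient, and vanishes on $\partial U$. In $U$ it satisfies $0<a\le1$ and $|\nabla a|\le2/r$.

**LEMMA 2.** *Let $\tau=\nabla f(\nabla v)$, $v\in V$, have a bounded source $\rho$. In cases (A) and (B),*

$$\int_U|\tau|^2dx\le C\|\rho\|_2^2\le C\|\rho\|_\infty\|\rho\|_1 . \tag{3.4}$$

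*In case (C),*

$$\int_Ua^2\,|\tau-\nabla f(0)|^2dx\le C\|\rho\|_\infty\|\rho\|_1 . \tag{3.5}$$

*The constant depends only on $r$ and $R$ in cases (A) and (C), and only on $U$ in case (B). It does not depend on $f$.*

*Proof.* Every $\rho\in L^2(m)$, with integral zero in cases (A) and (B), is the source of exactly one stress belonging to $f$. Since $\nabla f$ is Lipschitz and strongly monotone, this stress depends continuously on $\rho$ in the $L^2$ norms. We may therefore assume that the interior and boundary data are smooth. In case (C) we arrange this by mollification, which increases neither norm on the right of (3.5).

Weak solutions of a scalar, smooth, uniformly elliptic equation $-\operatorname{div}\nabla f(\nabla v)=\rho$, with smooth Dirichlet or conormal data on a smooth bounded domain, are smooth up to the boundary [17, Chapters 4 and 10]. Thus $\tau$ is smooth on $\bar U$, and $-\operatorname{div}\tau=\rho$ in $U$.

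Let $\chi\ge0$ have a Lipschitz gradient on $\bar U$, and define

$$Y=\chi\,\big[(\operatorname{div}\tau)\tau-(D\tau)\tau\big]+(\tau\cdot\nabla\chi)\,\tau .$$

Differentiation gives

$$\operatorname{div}Y=\chi\big[(\operatorname{div}\tau)^2-\operatorname{tr}(D\tau\,D\tau)\big]+2(\tau\cdot\nabla\chi)\operatorname{div}\tau+D^2\chi(\tau,\tau).$$

Now $D\tau=PS$, where $P=D^2f(\nabla v)$ is positive definite and $S=D^2v$ is symmetric. Hence $\operatorname{tr}(D\tau\,D\tau)=|P^{1/2}SP^{1/2}|^2\ge0$, and

$$-\int_UD^2\chi(\tau,\tau)\,dx\le\int_U\big[\chi\rho^2-2\rho\,\tau\cdot\nabla\chi\big]dx-\int_{\partial U}Y\cdot\nu\,dS . \tag{3.6}$$

*Case (A).* Take $\chi=R^2-|x|^2$. On the boundary $\tau\cdot\nu=0$. Differentiating this relation along the tangent vector $\tau$ gives $Y\cdot\nu=\chi\,\tau\cdot(D\nu)\tau$, which is nonnegative because $U$ is convex. Thus

$$2\int_U|\tau|^2dx\le R^2\int_U\rho^2dx+4R\int_U|\rho|\,|\tau|\,dx,$$

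and (3.4) follows.

In the other two cases $\chi$ will vanish on $\partial U$, so that there

$$-Y\cdot\nu=|\nabla\chi|\,(\tau\cdot\nu)^2 . \tag{3.7}$$

*Case (B).* Take $\chi=a$. Since the principal curvatures are positive, $-D^2a\ge cI$ almost everywhere, for some $c>0$. The function $\tau\cdot\nu$ is the boundary part of the source. Hence (3.6), (3.7) and Young's inequality give (3.4).

*Case (C).* Subtracting a linear function from $f$, we may assume that $\nabla f(0)=0$. Put $\lambda=\|\rho\|_\infty$. We first show that

$$\int_{\partial U}|\tau\cdot\nu|\,dS\le\|\rho\|_1,\qquad|\tau\cdot\nu|\le2R\lambda . \tag{3.8}$$

Apply (3.1) to the pair $v,0$. Since $\psi_\delta=\varphi$ on $\partial U$, the integral in (3.1) equals $\int_U\rho\psi_\delta\,dx+\int_{\partial U}\varphi\,\tau\cdot\nu\,dS$. Hence $-\int_{\partial U}\varphi\,\tau\cdot\nu\,dS\le\|\rho\|_1$ whenever $|\varphi|\le1$, which is the first assertion.

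For the second, let $y\in\partial U$ and $e=-\nu(y)$. By convexity, $s=e\cdot(x-y)$ lies in $[0,2R]$ for $x\in\bar U$. The function $q(t)=e\cdot\nabla f(te)$ is an increasing diffeomorphism of the real line with $q(0)=0$. Define

$$w(x)=\int_0^sq^{-1}\big(\lambda(2R-t)\big)\,dt .$$

Then $w\ge0$ on $\bar U$ and $-\operatorname{div}\nabla f(\nabla w)=\lambda\ge\rho$. Testing with $(v-w)_+$ shows that $v\le w$. Both functions vanish at $y$, and $\nabla v(y)$ is parallel to $e$, so

$$e\cdot\tau(y)=q(\partial_ev(y))\le q(\partial_ew(y))=2R\lambda .$$

Replacing $\lambda$ by $-\lambda$ gives the lower bound, and (3.8) is proved.

Now let

$$b=2-\frac{|x|^2}{R^2},\qquad\chi=\frac{ab}{a+b},\qquad\zeta=b\nabla a-a\nabla b .$$

The chain rule gives

$$\nabla\chi=\frac{b\,\zeta}{(a+b)^2}+\frac{a\nabla b}{a+b},\qquad D^2\chi=\frac{b^2D^2a+a^2D^2b}{(a+b)^2}-\frac{2\,\zeta\otimes\zeta}{(a+b)^3}.$$

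Since $a$ is concave and $1\le a+b\le3$,

$$-D^2\chi(\tau,\tau)\ge\frac{2a^2|\tau|^2}{9R^2}+\frac{2(\tau\cdot\zeta)^2}{27},\qquad|\tau\cdot\nabla\chi|\le|\tau\cdot\zeta|+\frac{2a|\tau|}R .$$

The term $2\rho\,\tau\cdot\nabla\chi$ in (3.6) can therefore be absorbed on the left, at the cost of $C\rho^2$. Also $\chi\le1$, and $|\nabla\chi|=|\nabla a|\le2/r$ on $\partial U$. By (3.7) and (3.8), the boundary term is at most $(4R/r)\lambda\|\rho\|_1$. This proves (3.5). ∎

*Proof of Theorem 2.* Write $\sigma_k=\nabla f_k(\nabla u_k)$. By (2.4), the norms $\|\rho_k\|_1$ are bounded. Fix a test function $\varphi$, with support $K$. For $\lambda\ge1$, let $\tau_k$, $\rho_k'$ and $E_k$ be given by Lemma 1. We claim that

$$\int_{K\cap U_k}|\tau_k|^2dx\le C\lambda \tag{3.9}$$

for all large $k$, with $C$ independent of $k$ and $\lambda$.

In cases (A) and (B), this follows from (3.2) and (3.4). In case (C), the functions $a$ attached to the increasing sets $U_k$ have a common positive lower bound on $K$ for large $k$. By (3.5), it then suffices to bound the vectors $c_k=\nabla f_k(0)$. For this purpose use one fixed value of $\lambda$, so large that $|E_k|\le|B_{r/2}|/2$ for all $k$. On $B_{r/2}\setminus E_k$ we have $a\ge3/4$ and $|c_k|\le|\sigma_k|+|\tau_k-c_k|$. Integrating over this set and using (3.5), we see that the $c_k$ are bounded. This proves the claim.

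Since $\sigma_k=\tau_k$ outside $E_k$,

$$\int_{E_k}\sigma_k\cdot\nabla\varphi\,dx=\int(\rho_k-\rho_k')\varphi\,dm+\int_{E_k}\tau_k\cdot\nabla\varphi\,dx$$

for large $k$. By (3.2) we have $|E_k|\le2\omega(\lambda)/\lambda$. When the Schwarz inequality is applied to the last integral, this factor $\lambda$ cancels the one in (3.9), and we obtain

$$\Big|\int_{E_k}\sigma_k\cdot\nabla\varphi\,dx\Big|\le C_\varphi\big[\omega(\lambda)+\omega(\lambda)^{1/2}\big]. \tag{3.10}$$

It remains to compare $E_k$ with $S_k$. On $S_k\setminus E_k$ we have $\sigma_k=\tau_k$. By (3.9), the integral of $\sigma_k\cdot\nabla\varphi$ over this set tends to zero as $k\to\infty$ with $\lambda$ fixed. The integral over $E_k\setminus S_k$ tends to zero as $\lambda\to\infty$, uniformly in $k$, by the assumed uniform integrability. Letting first $k\to\infty$ and then $\lambda\to\infty$, we obtain (2.5). ∎

## 4. Existence, conjugates and subgradients

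We use two results from [20].

(i) Suppose that the effective domain of $f\in\mathscr C$ has interior points. Then $I_f$, as a functional on the continuous fields on $\bar\Omega$, is lower semicontinuous, and it is continuous at each field with values in that interior. Its conjugate is $G_{f^*}$ [20, Theorem 5].

(ii) Let $A$ be a continuous linear map between normed spaces, and let $F$ be a lower semicontinuous convex function which is finite and continuous at some point of the range of $A$. Then $(F\circ A)^*(y)=\inf\{F^*(z)\mid A^*z=y\}$, and the infimum is attained unless the set is empty [20, Theorem 3].

For any $g\in\mathscr C$ and $\varepsilon>0$, (i) applies to the conjugate of $g+\varepsilon|\cdot|$. It shows that $G_g(\mu)+\varepsilon\|\mu\|$ is weak\* lower semicontinuous. Letting $\varepsilon\to0$, we see that $G_g$ is lower semicontinuous along weak\* convergent sequences.

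The first corollary removes the superlinear growth that an existence proof by weak compactness would require.

**COROLLARY 1A.** *In any of the three cases, let $\mathscr G\subset\mathscr C$ be an arbitrary family, whose members are bounded below in case (C), and let $c_g$, $g\in\mathscr G$, be real numbers. Let $W$ be the set of fields $\sigma\in L^1_n(\Omega)$ which satisfy (2.1) and*

$$I_g(\sigma)\le c_g\qquad\text{for all }g\in\mathscr G .$$

*Let $g_0\in\mathscr C$ satisfy $g_0(\xi)\ge\alpha|\xi|-\alpha'$ with $\alpha>0$. If $W$ is nonempty, then $I_{g_0}$ attains its infimum over $W$.*

*Proof.* We may assume that the infimum is finite. A minimizing sequence is bounded in $L^1$, so a subsequence converges weak\* to a measure $\mu$ satisfying (2.1). By lower semicontinuity, $G_g(\mu)\le c_g$ for all $g\in\mathscr G$, and $G_{g_0}(\mu)\le\inf_WI_{g_0}$. The field given by Theorem 1 is then a minimizer. ∎

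We turn to (1.4). Let $X=W^{1,1}_0(\Omega)\cap L^\infty(\Omega)$, and define

$$J_f(u)=\int_\Omega f(\nabla u)\,dx,\qquad J_f^*(\rho)=\sup_{u\in X}\Big\{\int_\Omega\rho u\,dx-J_f(u)\Big\}.$$

**COROLLARY 1B.** *Let $\Omega$ be bounded, open and convex, and let $f\in\mathscr C$ be finite near $0$. For every $\rho\in L^1(\Omega)$,*

$$J_f^*(\rho)=\min\{I_{f^*}(\sigma)\mid\sigma\in L^1_n(\Omega),\ -\operatorname{div}\sigma=\rho\ \text{in }\Omega\}. \tag{4.1}$$

*Proof.* Extend $u\in X$ by zero, let $t_j\uparrow1$, and mollify $t_ju(x/t_j)$ at a small radius. After passing to a subsequence, this gives uniformly bounded functions $u_j\in C_c^\infty(\Omega)$ with

$$u_j\to u,\quad\nabla u_j\to\nabla u\quad\text{almost everywhere},\qquad J_f(u_j)\le J_f(u). \tag{4.2}$$

To see the last inequality, subtract from $f$ a supporting affine function at $0$, which changes $J_f$ by a constant, and apply Jensen's inequality on $R^n$.

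The supremum defining $J_f^*(\rho)$ may therefore be taken over $C_c^\infty(\Omega)$. Fenchel's inequality then gives $J_f^*(\rho)\le I_{f^*}(\sigma)$ for every $\sigma$ admitted in (4.1).

Give $C_c^\infty(\Omega)$ the norm $\|\nabla u\|_\infty$, and let $A$ be the gradient. The functional $u\mapsto\int\rho u\,dx$ is continuous, and it lies in the range of $A^*$ by the Hahn–Banach theorem. By (i) and (ii), there is a measure $\mu\in M_n(\bar\Omega)$ with $-\operatorname{div}\mu=\rho$ in $\Omega$ and $G_{f^*}(\mu)=J_f^*(\rho)$. Since $f^*\ge-f(0)$, case (C) of Theorem 1 provides a field attaining the minimum. ∎

**COROLLARY 1C.** *Under the same assumptions, suppose that $u$ minimizes (1.4) over $X$. Then there is a field $\sigma\in L^1_n(\Omega)$ such that*

$$\sigma(x)\in\partial f(\nabla u(x))\ \text{ almost everywhere},\qquad-\operatorname{div}\sigma=\rho\ \text{ in }\Omega . \tag{4.3}$$

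*Proof.* Let $\sigma$ attain the minimum in (4.1), so that $I_{f^*}(\sigma)=\int\rho u\,dx-J_f(u)$. With $u_j$ as in (4.2),

$$\int_\Omega\big[f(\nabla u_j)+f^*(\sigma)-\sigma\cdot\nabla u_j\big]dx\le\int_\Omega\rho\,(u-u_j)\,dx\longrightarrow0 .$$

The integrand on the left is nonnegative. By Fatou's lemma and the lower semicontinuity of $f$, we have $f(\nabla u)+f^*(\sigma)=\sigma\cdot\nabla u$ almost everywhere. This is the inclusion in (4.3). ∎

Thus any closed convex constraint on $\nabla u$ with the origin in its interior may be built into $f$, and $f$ may have arbitrarily steep slopes at the edge of its effective domain. The multiplier can still be taken without a singular component.

In the plane, a rotation turns divergence-free fields into gradients. Case (B) then gives an existence theorem for the Dirichlet problem.

**COROLLARY 1D.** *Let $n=2$, let $\partial\Omega$ be smooth with positive curvature, and let $w_0$ be an absolutely continuous function on $\partial\Omega$. For every $v\in BV(\Omega)$ there is a function $w\in W^{1,1}(\Omega)$ with trace $w_0$ such that*

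$$\int_\Omega g(\nabla w)\,dx\le G_g\big(Dv+(w_0-v)\,\nu\,dS\big)\qquad\text{for every }g\in\mathscr C . \tag{4.4}$$

*If $g\in\mathscr C$ satisfies $g(\xi)\ge\alpha|\xi|-\alpha'$ with $\alpha>0$, then $\int_\Omega g(\nabla w)\,dx$ attains its infimum over the functions in $W^{1,1}(\Omega)$ with trace $w_0$.*

*Proof.* Let $\partial_s$ denote differentiation along $\partial\Omega$, and let $T$ be the rotation through a right angle for which $T\nabla\varphi\cdot\nu=\partial_s\varphi$. Put $\kappa=Dv+(w_0-v)\nu\,dS$. Since $\operatorname{div}T\nabla\varphi=0$, Green's formula gives

$$\int_{\bar\Omega}T\nabla\varphi\cdot d\kappa=\int_{\partial\Omega}w_0\,\partial_s\varphi\,dS=-\int_{\partial\Omega}\varphi\,\partial_sw_0\,dS .$$

Thus $T^{-1}\kappa$ satisfies (2.1) in case (B), with $\rho=0$ and $\beta=-\partial_sw_0$.

Suppose that a summable field $\sigma$ satisfies the same condition. Then $T\sigma$ has zero curl in $\Omega$, so $T\sigma=\nabla w$ with $w\in W^{1,1}(\Omega)$. Green's formula shows that $w-w_0$ is constant on $\partial\Omega$, and we may take the constant to be zero. Conversely, every $w\in W^{1,1}(\Omega)$ with trace $w_0$ gives such a field. The two assertions now follow from Theorem 1 and Corollary 1A, applied to $g\circ T$. ∎

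## 5. Necessity of the hypotheses

In the next theorem, definitions (1.1) and (1.2) are used for a region that is not convex.

**THEOREM 3.** *Let $\Omega\subset R^n$ be a bounded connected open set which is the interior of its closure and is not convex. Then there are a nonnegative $g\in\mathscr C$ and a finite vector measure $\mu$ on $\Omega$, with $-\operatorname{div}\mu=\rho\in L^1(\Omega)$, such that $I_g(\sigma)>G_g(\mu)$ for every $\sigma\in L^1_n(\Omega)$ with $-\operatorname{div}\sigma=\rho$ in $\Omega$.*

*Proof.* The assertion is invariant under affine changes of coordinates. We write $x=(s,t,z)$ with $z\in R^{n-2}$. When $n=2$, the variable $z$ is absent and the set $Z$ below is a point of mass one.

*Choice of coordinates.* Some triangle $\Delta$ has two sides in $\Omega$ and contains a point outside $\bar\Omega$. Otherwise, every triangle with two sides in $\Omega$ would lie in $\bar\Omega$ together with its small translates, and hence in $\Omega$. Since $\Omega$ is polygonally connected, it would be convex.

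Place $\Delta$ in the half-plane $z=0$, $s\ge0$, with its third side on $s=0$. The exterior point may be taken with $s>0$. For small $z$, the compact set

$$C_z=\{(s,t)\in\Delta\mid(s,t,z)\notin\Omega\}$$

contains this point and stays uniformly away from the first two sides. Let $h_z(c)=\max_{C_z}(s+ct)$. For small $z$ and $c$, the maximizing points stay uniformly away from the whole boundary of $\Delta$.

The function $h_z(c)$ is Borel in $(z,c)$. It is convex and Lipschitz in $c$, and hence twice differentiable at almost every $c$. By Fubini's theorem, there are a small $c$, a number $N>0$, and a Borel set $Z$ of small values of $z$, of positive measure, such that

$$h_z(c+d)+h_z(c-d)-2h_z(c)\le Nd^2\qquad\text{for all real }d\text{ and all }z\in Z .$$

For $z\in Z$ the derivative $h_z'(c)$ then exists, and $h_z(c+d)\le h_z(c)+d\,h_z'(c)+Nd^2$. The maximizing point $p(z)\in C_z$ is unique and measurable in $z$, since its $t$-coordinate is $h_z'(c)$. Optimizing over $d$, we find that

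$$s+ct-h_z(c)+\frac{(t-h_z'(c))^2}{4N}\le0\qquad\text{on }C_z .$$

Replace $s$ by $s+ct$ and rescale $s$ and $t$, by the same linear map for all $z$. In each slice, measure $(s,t)$ from $p(z)$. The planar sections $\Omega_z$, $z\in Z$, may then be assumed to satisfy

$$(0,0)\notin\Omega_z,\qquad\{|s|\le1,\ |t|\le4,\ s+t^2>0\}\subset\Omega_z . \tag{5.1}$$

*The measure.* Let $g(\xi)=\xi_1$ if $\xi_1\ge0$, $|\xi_2|\le1$ and $\xi_3=\dots=\xi_n=0$, and let $g(\xi)=+\infty$ otherwise. Put $l(s)=\sqrt{-s}$ on $(-1,0)$, $l(s)=0$ on $[0,\frac12]$, and $l(s)=1$ on $(\frac12,1)$.

Define $j(s,t)$ to be odd in $t$, and to vanish unless $|s|<1$ and $|t|<4$. For $|s|<1$, let it equal $1$ for $l(s)<t\le1$ and $-1$ for $2\le t\le3$. On the intervals $[0,l(s)]$, $[1,2]$ and $[3,4]$, let it be affine in $t$, passing from $0$ to $1$, from $1$ to $-1$, and from $-1$ to $0$ respectively. Then

$$\partial_tj=-\rho_0+2L ,$$

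where $\rho_0\in L^1(R^2)$ and $L$ is length measure on $[0,\frac12]\times\{0\}$. The planar measure $\mu_0=\big((1-2s)L,\ j\,ds\,dt\big)$ has divergence $-\rho_0$ plus a unit mass at the origin.

Place $\mu_0$ in each slice $z\in Z$, integrate over $Z$, and restrict to $\Omega$. By (5.1), the point masses lie outside $\Omega$. The resulting measure $\mu$ therefore has a summable divergence $-\rho$ in $\Omega$, and $G_g(\mu)=|Z|/4$.

*The lower bound.* Let $\sigma\in L^1_n(\Omega)$ satisfy $-\operatorname{div}\sigma=\rho$ and $I_g(\sigma)<\infty$. Then $\sigma_1\ge0$, $|\sigma_2|\le1$, and the other components vanish. Hence $-\partial_s\sigma_1-\partial_t\sigma_2=\rho_0$ in $\Omega_z$ for almost every $z\in Z$. It suffices to prove that $\int_{\Omega_z}\sigma_1>1/4$ for these $z$.

The Lipschitz function

$$u(s,t)=\big[\min\{s+t^2,\ 1-|s|,\ 3-|t|\}\big]_+$$

satisfies $\partial_su\le1$ and $j\,\partial_tu=|\partial_tu|$ almost everywhere. By (5.1), each function $(u-\varepsilon)_+$ with $\varepsilon>0$ has compact support in $\Omega_z$, so $u$ may be used as a test function. This gives

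$$\int(\sigma_1\partial_su+\sigma_2\partial_tu)=\int\rho_0u=\int j\,\partial_tu+2\int_0^{1/2}s\,ds=\int|\partial_tu|+\frac14 .$$

Therefore $\int\sigma_1\ge1/4$. Equality would force $\sigma_2=\operatorname{sgn}t$ on the rectangle $0<s<\frac14$, $|t|<\frac12$, where $u=s+t^2$ and $\rho_0=0$. There we would have $\partial_s\sigma_1=-2L$. This is impossible for a summable $\sigma_1$, as one sees by testing with $\varphi(s)\psi(t/\varepsilon)$ and letting $\varepsilon\to0$. ∎

REMARK. Take a smooth, simply connected, nonconvex plane region in Theorem 3, and map it onto a disc by a diffeomorphism of the closures. The Piola transformation preserves the summability of fields and of their divergences. It turns $g$ into an integrand $c(x)\,g(M(x)\xi)$ with smooth $c>0$ and smooth invertible $M$. Thus Theorem 1 fails on a disc for integrands which depend on position, even through smooth coefficients.

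EXAMPLE 1. Case (B) does not extend to all convex regions. Let $\Omega$ be a square with sides parallel to the axes. Let $\mu$ be carried by a horizontal side, with density $(b(x_1),0)$ with respect to length, where $b\not\equiv0$ is smooth and has compact support in the open side. Then (2.1) holds for all $\varphi\in C^\infty(R^2)$, with $\rho=0$ and $\beta=-b'$.

If (2.2) held for $g(\xi)=|\xi_2|$, then $\sigma_2$ would vanish. Hence $\partial_1\sigma_1$ would be a nonzero measure on a horizontal line, which is impossible as above.

EXAMPLE 2. Case (A) does not extend to two equations. In the plane, let $w=b(x_1)c(x_2)$ have compact support in $\Omega$, where $b\not\equiv0$ is smooth and $c$ is the characteristic function of an interval. The measures

$$\mu^1=(-\partial_2w,\ \partial_1w),\qquad\mu^2=(\partial_1w,\ 0)$$

have the bounded divergences $0$ and $b''c$. The convex integrand $|\xi^2_1-\xi^1_2|+|\xi^2_2|$ on $R^4$ gives this pair the value zero.

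A pair of summable fields with value zero has the form $(p,q)$, $(q,0)$. If the fields vanish outside $\Omega$ and have the same divergences in $R^2$ as $\mu^1$ and $\mu^2$, then $q=\partial_1w$, and consequently $p=-\partial_2w$. But $\partial_2w$ is a nonzero singular measure.
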